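\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ave}{\mathsf{ave}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ed}{\mathsf{e}}

\title{Exact errors of the maximum likelihood estimator in the sparse Rasch model, down to the existence threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse Rasch model, each of $r$ individuals answers each of $t$ items with probability $p$. Peng, Qu, Wang, Wang and Yan (2025) bounded the errors of the maximum likelihood estimator (MLE) when $r\asymp t$, the parameters are bounded, and $p$ exceeds a large multiple of $\log r/r$. We allow arbitrary $r$, $t$ and $p$, and unbounded parameters with light tails. We find the asymptotic probability that the MLE exists. We prove that, when it exists, it is uniformly equivalent to the oracle estimator that fits each parameter with all the others known. This gives a necessary and sufficient condition for uniform consistency. For bounded parameters, it gives the entrywise and Euclidean errors with their exact constants whenever the probability of existence stays away from zero. For normally distributed parameters, it gives a sharp existence threshold, which lies far above the connectivity threshold, and the exact entrywise error above it. The proof combines a leave-one-out argument on a pruned design graph with a comparison principle for the likelihood equations.
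\end{abstract}

\section{Introduction}

Item response data record which of a set of test questions each examinee answered correctly. The model of \citet{rasch} gives individual $i$ an ability $\alpha_i$ and item $j$ a difficulty $\beta_j$, and sets
\begin{equation}\label{eq:model}
\PP(\text{$i$ answers $j$ correctly})=\mu(\alpha_i-\beta_j),\qquad \mu(y)=\frac{e^y}{1+e^y}.
\end{equation}
With $r$ individuals and $t$ items there are $n=r+t$ parameters, so the dimension grows with the data. \citet{haberman} developed the asymptotic theory of the maximum likelihood estimator (MLE) for complete response matrices, and \citet{clox} allowed missing responses. \citet{fischer} showed that the MLE exists exactly when the directed graph of outcomes is strongly connected. \citet{ym24} estimate the difficulties alone by a different method, based on pairing responses.

The Rasch model is the Bradley--Terry model on a bipartite graph. For the Bradley--Terry model, the existence criterion is due to \citet{ford}, and \citet{bong} give sufficient conditions for it to hold with high probability. Entrywise error bounds on complete and Erd\H{o}s--R\'enyi graphs were proved by \citet{simons}, \citet{cfmw}, \citet{han20} and \citet{cgz}.

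Our starting point is the \emph{sparse Rasch model} of \citet{peng}, in which each response is observed independently with probability $p$. Let $\hat x$ be the centred error vector of the MLE, and let $\kappa$ be the range of the true parameters. Their Theorem 1 assumes that $r\asymp t$, that $\kappa=O(1)$, and that $p\ge C\log r/r$ for a large constant $C$. It states that, with probability $1-O(r^{-7})$, the MLE exists and
\begin{equation}\label{eq:peng}
\|\hat x\|_2^2\lesssim\frac{\log r}{p},\qquad \|\hat x\|_\infty^2\lesssim\frac{\log r}{rp}.
\end{equation}
They ask whether the first two assumptions can be relaxed, and note that the behaviour of the MLE depends on the whole configuration of the parameters.

We remove the assumptions on $r/t$ and $p$, replace boundedness by a moment condition, and obtain asymptotic equalities. There are three contributions. First, we find the probability that the MLE exists. We also show that the MLE is uniformly equivalent to an oracle estimator, even where neither is uniformly consistent (Theorem \ref{th:oracle}). Second, we give an explicit number $\Delta$, computed from the configuration, such that the MLE is uniformly consistent if and only if $\Delta\to0$ (Theorem \ref{th:cons}). Third, we find the errors exactly (Theorem \ref{th:exact}). For $\kappa=O(1)$, whenever the probability of existence stays away from zero, \eqref{eq:peng} becomes
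\[
\|\hat x\|_2^2=\{1+o_p(1)\}\sum_v I_v^{-1},\qquad
\|\hat x\|_\infty=\{1+o_p(1)\}\min\{\Delta,\log\log n\},
\]
where $I_v$ is the Fisher information of the $v$th parameter. For normal abilities and difficulties, Corollary \ref{cor:normal} gives the existence threshold and the entrywise error explicitly.

The most recent entrywise bounds that we know of are for general comparison graphs with algebraic connectivity $\lambda_2$. \citet[Theorem 4.1]{hlx} prove uniform consistency when $\kappa=O(1)$ and $\lambda_2/\log^2n\to\infty$. \citet[Theorem 3.1]{ym26} obtain an error $O(e^{\kappa}\lambda_2^{-1/2}\log^{3/2}n)$ when $\lambda_2\ge Ce^{2\kappa}\log n$. These results cover more designs than ours, but they are sufficient conditions and upper bounds with unspecified constants. The work closest in spirit is \citet{gsz}. For the Bradley--Terry model with bounded parameters, it gives a linear expansion of each coordinate of the MLE and the exact constant of the Euclidean error. Comparison with a one-parameter problem is used there and in \citet{cgz}. We keep that problem nonlinear, because at logarithmic degrees the largest errors do not tend to zero.

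Section \ref{sec:main} states the results and Section \ref{sec:ex} works out two examples. Section \ref{sec:disc} discusses their limits. The proofs are in Section \ref{sec:app}.

\emph{Notations.} Limits are taken along any sequence of models with $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Positive constants $c,C$ may change between occurrences and depend neither on $n$ nor on the node. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the vector of ones, and $\ave(x)$ for the mean of the entries of $x$.

\section{Main results}\label{sec:main}

The individuals and the items form the two \emph{sides} of the node set $V=[n]$. The true parameter is $\theta^*=(\alpha_1^*,\dots,\alpha_r^*,\beta_1^*,\dots,\beta_t^*)^\top$, and $\kappa=\max_v\theta_v^*-\min_v\theta_v^*$. Let $O_v$ be the side opposite to $v$. Each individual--item pair belongs to the edge set $\mathcal E$ independently with probability $p\in(0,1]$, and we then write $u\sim v$. Put
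\[
\eta_{vu}=\theta_v^*-\theta_u^*,\qquad d_v=p|O_v|,\qquad d=p\min\{r,t\},\qquad I_v=p\sum_{u\in O_v}\mu'(\eta_{vu}).
\]
If individual $v$ answers item $u$, let $a_{vu}$ indicate a correct answer and set $a_{uv}=1-a_{vu}$. Given $\mathcal E$, the responses are independent, and $\PP(a_{vu}=1\mid\mathcal E)=\mu(\eta_{vu})$ for either ordering of an edge. The numbers of \emph{wins} and \emph{losses} of $v$ are
\[
W_v=\sum_{u\sim v}a_{vu},\qquad L_v=\sum_{u\sim v}a_{uv}.
\]

\subsection{Maximum likelihood estimation}

The negative log-likelihood is
\[
\ell(\theta)=\sum_{\{u,v\}\in\mathcal E}\big\{\log(1+e^{\theta_v-\theta_u})-a_{vu}(\theta_v-\theta_u)\big\}.
\]
It is convex and invariant under a common shift of the coordinates, and
\begin{equation}\label{eq:grad}
\partial_v\ell(\theta)=\sum_{u\sim v}\mu(\theta_v-\theta_u)-W_v=L_v-\sum_{u\sim v}\mu(\theta_u-\theta_v).
\end{equation}
We say that the MLE \emph{exists} if $\ell$ has a minimiser $\hat\theta$ that is unique up to such a shift. We then put
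\[
\hat x=\hat\theta-\theta^*-\ave(\hat\theta-\theta^*)\mathbf 1 .
\]

A node is \emph{extreme} if $W_v=0$ or $L_v=0$. This has probability
\[
q_v=\prod_{u\in O_v}\{1-p\mu(\eta_{vu})\}+\prod_{u\in O_v}\{1-p\mu(\eta_{uv})\}-(1-p)^{|O_v|}.
\]
Let $\mathcal A$ be the event that no node is extreme. By \eqref{eq:grad}, $\ell$ is monotone in the coordinate of an extreme node, so the MLE can exist only on $\mathcal A$.

For a node that is not extreme, define the \emph{oracle estimator} $\tilde\theta_v$ and its error $z_v$ by
\begin{equation}\label{eq:oracle}
\sum_{u\sim v}\mu(\tilde\theta_v-\theta_u^*)=W_v,\qquad z_v=\tilde\theta_v-\theta_v^*.
\end{equation}
For an extreme node, set $|z_v|=\infty$. The variables $z_v$ on one side are independent.

\subsection{Existence and consistency of the MLE}

\begin{condition}\label{c:tail}
For each $j\ge1$ there is a constant $K_j$ such that
\[
\frac1r\sum_{i=1}^re^{j|\alpha_i^*|}\le K_j,\qquad \frac1t\sum_{i=1}^te^{j|\beta_i^*|}\le K_j .
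\]
\end{condition}

If $\kappa=O(1)$, we shift $\theta^*$ so that it is bounded, and Condition \ref{c:tail} holds. It also holds almost surely for independent draws from fixed normal or other sub-Gaussian laws. It places no restriction on $r/t$ or $p$.

\begin{theorem}[\bf Existence and oracle property]\label{th:oracle}
Under Condition \ref{c:tail},
\begin{equation}\label{eq:exist}
\PP(\text{the MLE exists})=\PP(\mathcal A)+o(1)=\prod_{v\in V}(1-q_v)+o(1).
\end{equation}
Moreover, for every $\epsilon>0$,
\begin{equation}\label{eq:equiv}
\PP\Big(\text{the MLE exists and }\|\hat x-z\|_\infty>\epsilon\min\{1,\|z\|_\infty\}\Big)\to0 .
\end{equation}
\end{theorem}

\begin{remark}
For homogeneous random digraphs, it is classical that sources and sinks are asymptotically the only obstruction to strong connectivity \citep{palasti}. Equation \eqref{eq:exist} is a Rasch analogue. It becomes false if Condition \ref{c:tail} is assumed only for $j=1$. Take $r=t$ and $p=1$, give two individuals and two items the parameter $\log r$, and set the rest to zero. With probability tending to $e^{-4}/8$, these four nodes form a directed cycle and lose to no other node. The MLE then does not exist, although w.h.p.\ no node is extreme.
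\end{remark}

To evaluate $\|z\|_\infty$, define for $s\in\mathbb R$
\begin{equation}\label{eq:J}
D_{vu}(s)=\int_0^sy\,\mu'(\eta_{vu}+y)\,dy,\qquad
J_v(s)=-\sum_{u\in O_v}\log\big\{1-p+pe^{-D_{vu}(s)}\big\}.
\end{equation}
Here $D_{vu}(s)$ is the Kullback--Leibler divergence of $\mathrm{Bernoulli}(\mu(\eta_{vu}+s))$ from $\mathrm{Bernoulli}(\mu(\eta_{vu}))$. The function
\[
\Psi(s)=\sum_{v\in V}\big\{e^{-J_v(s)}+e^{-J_v(-s)}\big\},\qquad s\ge0,
\]
is continuous and strictly decreasing, with $\Psi(0)=2n$. Define $\Delta$ by
\begin{equation}\label{eq:Delta}
\Psi(\Delta)=1,
\end{equation}
and put $\Delta=\infty$ if there is no root. We call the MLE \emph{uniformly consistent} if it exists w.h.p.\ and $\|\hat x\|_\infty=o_p(1)$.

\begin{theorem}[\bf Criterion for uniform consistency]\label{th:cons}
Under Condition \ref{c:tail}, the following are equivalent:
\begin{enumerate}
\item[(i)] the MLE is uniformly consistent;
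\item[(ii)] $\Delta\to0$;
\item[(iii)] $\sum_ve^{-\epsilon I_v}\to0$ for every $\epsilon>0$.
\end{enumerate}
When they hold, $\|\hat x\|_\infty=O_p(\Delta)$.
\end{theorem}

\begin{remark}
For $\kappa=O(1)$, statement (iii) means $d/\log n\to\infty$. Thus, when $r\asymp t$ and $p=C\log r/r$, the entrywise error does not tend to zero for any fixed $C$. The bound \eqref{eq:peng} is $O(1)$ in that regime.
\end{remark}

\subsection{Exact errors of the MLE}

\begin{condition}\label{c:exist}
$\liminf\prod_{v}(1-q_v)>0$.
\end{condition}

By Theorem \ref{th:oracle}, this says only that the probability of existence stays away from zero.

\begin{theorem}[\bf Exact errors]\label{th:exact}
Under Conditions \ref{c:tail} and \ref{c:exist}, the following hold conditionally on the existence of the MLE. If $\kappa=O(1)$, then
\begin{align}
\|\hat x\|_\infty&=\{1+o_p(1)\}\min\{\Delta,\log\log n\},\label{eq:sup}\\
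\|\hat x\|_2^2&=\{1+o_p(1)\}\sum_{v\in V}I_v^{-1}.\label{eq:two}
\end{align}
Without a bound on $\kappa$, \eqref{eq:sup} still holds if $\Delta=O(1)$ and $\Delta^2\min_vI_v\to\infty$.
\end{theorem}

\begin{remark}
Under the assumptions of \citet{peng}, $\Delta^2\asymp\log r/(rp)$ and $\sum_vI_v^{-1}\asymp1/p$. So Theorem \ref{th:exact} removes the factor $\log r$ from the first bound in \eqref{eq:peng} and identifies the constants in both. Formula \eqref{eq:two} is the counterpart of the Bradley--Terry result of \citet{gsz}. Here it holds for every ratio $r/t$, and also where $\|\hat x\|_\infty$ diverges.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Equal parameters}

Let $\theta^*=0$, $r=t$ and $p=c\log r/r$. Then $q_v=2(1-p/2)^r-(1-p)^r$ and
\[
\Psi(s)=4r\big\{1-p+\tfrac12p\,e^{\mathsf h(\mu(s))}\big\}^r,\qquad \mathsf h(y)=-y\log y-(1-y)\log(1-y).
\]
Substituting in Theorems \ref{th:oracle} and \ref{th:exact} gives four regimes.

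\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Sampling level & Limit of $\PP(\text{existence})$ & $\|\hat x\|_\infty$, to first order\\
\hline
$c<2$ fixed & $0$ & not defined\\
$c=2+2y/\log r$, $y$ fixed & $\exp(-4e^{-y})$ & $\log\log r$\\
$c>2$ fixed & $1$ & $s>0$ with $\mathsf h(\mu(s))=\log(2-2/c)$\\
$c\to\infty$ & $1$ & $\sqrt{8/c}$\\
\hline
\end{tabular}
\end{center}

The design graph is connected w.h.p.\ once $c>1$, so existence needs twice as many responses as connectivity. At $c=3$ the limiting error is about $2.4$, whereas the normal approximation $\sqrt{8/c}$ gives about $1.6$.

\subsection{Normal parameters}

Let $\alpha_i^*\sim N(0,\tau_1^2)$ and $\beta_j^*\sim N(0,\tau_2^2)$ be independent, with $\tau_1,\tau_2>0$ fixed. Put $p_*=\max\{p_1,p_2\}$, where
\[
p_1=\frac{\sqrt{2\log r}}{e\tau_1t}\,e^{\tau_1\sqrt{2\log r}-\tau_2^2/2},\qquad
p_2=\frac{\sqrt{2\log t}}{e\tau_2r}\,e^{\tau_2\sqrt{2\log t}-\tau_1^2/2}.
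\]

\begin{corollary}\label{cor:normal}
Let $r,t\to\infty$. If $\limsup p/p_*<1$, then w.h.p.\ the MLE does not exist. If $\liminf p/p_*>1$, then w.h.p.\ it exists, and $\|\hat x\|_\infty=\{1+o_p(1)\}\Delta_*$, where $\Delta_*>0$ solves
\[
1-(1+\Delta_*)e^{-\Delta_*}=p_*/p .
\]
In particular, $\|\hat x\|_\infty=\{1+o_p(1)\}\sqrt{2p_*/p}$ when $p/p_*\to\infty$.
\end{corollary}

For $r=t$ and $\tau_1=\tau_2=\tau$, the critical degree $rp_*$ exceeds every power of $\log r$. In this case $\kappa\sim2\tau\sqrt{2\log r}$, so the sufficient condition of \citet{ym26} requires a degree of $(rp_*)^{4+o(1)}$.

\section{Discussion}\label{sec:disc}

Under a light-tail condition, the existence and the largest error of the MLE are governed by $n$ one-parameter problems. This describes how they depend on $r$, $t$, $p$ and the configuration of the parameters.

The results have some limits. They hold with probability $1-o(1)$, and we do not track the polynomial failure probability that accompanies \eqref{eq:peng}. Convergence near the threshold may be slow. Formula \eqref{eq:two} is proved only for bounded parameters. When $r/t$ is very large or very small, \eqref{eq:equiv} is on the scale of the largest error and does not describe the incidental parameter bias on the better estimated side. Heavier tails and non-uniform designs are left for future work.

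\section{Appendix}\label{sec:app}

\subsection{Preliminaries}\label{sec:pre}

Condition \ref{c:tail} is assumed throughout. Replacing $\theta^*$ by $-\theta^*$ and $a_{vu}$ by $a_{uv}$ exchanges wins and losses; we refer to this as \emph{symmetry}. We use the inequalities
\begin{equation}\label{eq:mu}
\tfrac14e^{-|y|}\le\mu'(y)=\mu'(-y)\le\mu(y)\le\min\{1,e^y\},\qquad
e^{-|s|}\le\frac{\mu'(y+s)}{\mu'(y)}\le e^{|s|}.
\end{equation}
Integrating the last lower bound twice, as in \citet{bach}, gives
\begin{equation}\label{eq:breg}
\log\frac{1+e^{y+s}}{1+e^y}-s\mu(y)\ge\mu'(y)\big(e^{-|s|}+|s|-1\big)\ge\frac{\mu'(y)s^2}{2+|s|}.
\end{equation}
For a sum $Y$ of independent $[0,1]$-valued variables and $y>0$, Chernoff's bounds are
\begin{equation}\label{eq:chern}
\PP(Y\ge y)\le(e\,\EE Y/y)^y,\qquad \PP(Y\le\EE Y-y)\le e^{-y^2/(2\EE Y)}.
\end{equation}
By Jensen's inequality, the mean of $e^{-|\theta_u^*|}$ on each side is at least $1/K_1$. Hence \eqref{eq:mu} gives
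\begin{equation}\label{eq:I}
I_v\asymp d_ve^{-|\theta_v^*|},\qquad I_v\le\min\{\EE W_v,\EE L_v\},\qquad
\EE L_v\le p\sum_{u\in O_v}e^{\eta_{uv}}\lesssim I_v\ \text{ if }\theta_v^*\ge0.
\end{equation}
Since $1-p\mu(y)\ge\{1-\mu(y)\}^p\ge\exp(-pe^y)$, we also have
\begin{equation}\label{eq:q}
\PP(L_v=0)\ge\exp\Big(-p\sum_{u\in O_v}e^{\eta_{uv}}\Big),\qquad e^{-CI_v}\le q_v\le2e^{-I_v}.
\end{equation}

\begin{lemma}\label{le:tail}
Let $p_{vu}(s)=pe^{-D_{vu}(s)}/\{1-p+pe^{-D_{vu}(s)}\}$ and $\sigma_v^2(s)=\sum_{u\in O_v}p_{vu}(s)\mu'(\eta_{vu}+s)$.
\begin{enumerate}
\item[(a)] $J_v'(s)=s\sigma_v^2(s)$. Uniformly for bounded $s$, $\sigma_v^2(s)\asymp I_ve^{-|s|}$ and $J_v(s)\asymp s^2I_v$. If $\kappa=O(1)$, the estimate of $\sigma_v^2(s)$ is uniform over $s\in\mathbb R$.
\item[(b)] For $s>0$, $\PP(|z_v|\ge s)\le e^{-J_v(s)}+e^{-J_v(-s)}$.
\item[(c)] If $s\ne0$ and $\sigma_v(s)$ exceeds an absolute constant, then $\PP(|z_v|\ge|s|)\ge\frac14e^{-J_v(s)-|s|\sigma_v(s)}$.
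\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:J} gives the identity in (a). The estimates follow from \eqref{eq:mu}, from $pe^{-D_{vu}}\le p_{vu}\le p$, and from $D_{vu}(s)\le\min\{s^2/8,\log(1+e^{\kappa})\}$.

Let $Y(s)=\sum_{u\sim v}\{a_{vu}-\mu(\eta_{vu}+s)\}$. By monotonicity in \eqref{eq:oracle}, for $s>0$,
\[
\{|z_v|\ge s\}=\{Y(s)\ge0\}\cup\{Y(-s)\le0\}.
\]
This includes the extreme cases. For an observed pair, $\EE\exp[s\{a_{vu}-\mu(\eta_{vu}+s)\}]=e^{-D_{vu}(s)}$. Therefore $\EE e^{sY(s)}=e^{-J_v(s)}$, and Markov's inequality proves (b).

Let $\PP'$ have density $e^{sY(s)+J_v(s)}$. Under $\PP'$ the pairs remain independent, $\{u,v\}$ is observed with probability $p_{vu}(s)$, and $a_{vu}$ has mean $\mu(\eta_{vu}+s)$. So $Y(s)$ has variance $\sigma_v^2(s)$ and centred summands bounded by one. By the Berry--Esseen theorem, $\PP'\{0\le sY(s)\le|s|\sigma_v(s)\}\ge1/4$. Changing back to $\PP$ proves (c).
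\end{proof}

By (a) and (b),
\begin{equation}\label{eq:subg}
\PP(|z_v|\ge s)\le2e^{-cs^2I_v}\quad(0<s\le1),\qquad \EE\min\{|z_v|,1\}^j\le C_jI_v^{-j/2}.
\end{equation}
Independence within each side gives
\begin{equation}\label{eq:lower}
\sum_v\PP(|z_v|\ge s)\to\infty\quad\Longrightarrow\quad\|z\|_\infty\ge s\ \text{ w.h.p.}
\end{equation}

In the rest of this subsection and in Section \ref{sec:exist}, we also assume Condition \ref{c:exist}. Then $\sum_vq_v\lesssim1$ and $\max_vq_v\le1-c$. At least $n/2$ nodes have $d_v=d$, so \eqref{eq:q} gives $ne^{-Cd}\lesssim1$. With $N=rtp$, we thus have
\begin{equation}\label{eq:regime}
\min_vI_v\gtrsim1,\qquad d\gtrsim\log n,\qquad N\asymp nd,\qquad\max_vd_v\le N/d .
\end{equation}
Write $\vol(S)=\sum_{v\in S}d_v$, so that each side has volume $N$. Let $\ed(S)$ count the edges inside $S$, and let $\ed(S,S')$ count those between disjoint sets.

\begin{lemma}\label{le:design}
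There are constants $M$ and $c_0,c_1\in(0,1)$ such that $\mathcal C=\{v:|\theta_v^*|\le M\}$ contains at least $4/5$ of each side, and the following event $\mathcal A_0$ holds w.h.p.
\begin{enumerate}
\item[(a)] Every $v$ has at most $Cd_v$ neighbours, and at least $c_0d_v$ neighbours in $\mathcal C$.
\item[(b)] If $\vol(S)\le c_1N$, then $\ed(S)\le c_0\vol(S)/8$.
\item[(c)] For all sets $S_1$ of individuals and $S_2$ of items, $\ed(S_1,S_2)\ge p|S_1||S_2|-Nd^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in (a) follows from \eqref{eq:chern} and \eqref{eq:regime}. For the lower bound, let $\mu_0=K_1/(1+K_1)$. The function $y\mapsto\log\{1-py/(1+y)\}$ is convex and decreasing, so
\[
q_v\ge\prod_{u\in O_v}\{1-p\mu(|\theta_u^*|)\}\ge(1-p\mu_0)^{|O_v|}.
\]
Choose $\nu\in(4/5,1)$ with $\nu^2>\mu_0$, and $M$ with $K_1e^{-M}\le1-\nu$. Then $\mathcal C$ contains at least a fraction $\nu$ of each side. The number $Y$ of neighbours of $v$ in $\mathcal C$ satisfies
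\[
\EE(1-\nu)^Y\le(1-p\nu)^{\nu|O_v|}\le(1-p\nu^2)^{|O_v|}\le q_ve^{-(\nu^2-\mu_0)d_v}.
\]
For small $c_0$, Markov's inequality gives $\PP(Y\le c_0d_v)\le q_ve^{-cd}$. The sum over $v$ tends to zero.

If $S$ contains fractions $\pi_1,\pi_2$ of the two sides, then $\vol(S)=(\pi_1+\pi_2)N$. In (b), therefore, $\EE\,\ed(S)=\pi_1\pi_2N\le c_1\vol(S)$. For small $c_1$, a given $S$ violates (b) with probability at most $(8ec_1/c_0)^{c_0d|S|/8}\le n^{-3|S|}$. Each of the $2^n$ inequalities in (c) fails with probability at most $\exp(-Nd^{-1/2}/2)\le\exp(-cn\sqrt d)$. Union bounds finish the proof.
\end{proof}

Call $U\subset V$ \emph{stable} if each $v\in U$ has at least $c_0d_v/2$ neighbours in $U$. A union of stable sets is stable. Let $\mathcal E(U)$ be the set of edges inside $U$, and put
\[
Q_U(f)=\sum_{\{u,v\}\in\mathcal E(U)}\mu'(\eta_{vu})(f_u-f_v)^2 .
\]
The next lemma uses Cheeger's argument and a standard pruning of expanders \citep[cf.][]{upfal}.

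\begin{lemma}\label{le:poinc}
On $\mathcal A_0$, the following hold for large $n$ and all vectors $f$.
\begin{enumerate}
\item[(a)] If $U$ is stable and contains at least $3/4$ of each side, then
\[
\min_{b\in\mathbb R}\sum_{v\in U}d_v(f_v-b)^2\lesssim\sum_{\{u,v\}\in\mathcal E(U)}(f_u-f_v)^2 .
\]
\item[(b)] If $|V\setminus U|\le1$, then $\min_b\sum_{v\in U}I_v(f_v-b)^2\lesssim Q_U(f)$. In particular, the design graph is connected.
\item[(c)] If $\vol(S)\le c_1N/4$, the largest stable subset $U$ of $V\setminus S$ satisfies $\vol(V\setminus U)\le2\vol(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We first show that $\ed(S,U\setminus S)\gtrsim\vol(S)$ for $S\subset U$ with $\vol(S)\le\vol(U)/2$. If $\vol(S)\le c_1N$, then
\[
\ed(S,U\setminus S)\ge c_0\vol(S)/2-2\ed(S)\ge c_0\vol(S)/4 .
\]
Otherwise, let $\pi_1\ge\pi_2$ be the fractions of the two sides in $S$, and $\pi_1',\pi_2'$ the corresponding fractions in $U\setminus S$. If $\pi_2'\ge1/4$, then $\pi_1\pi_2'\ge c_1/8$. If not, then $\pi_2>1/2$ and $\pi_1'\ge\pi_1+\pi_2-\pi_2'>3/4$. In both cases, Lemma \ref{le:design}(c) gives $\ed(S,U\setminus S)\gtrsim N$.

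Let $b$ be a median of $f$ on $U$ with weights $d_v$, and let $h$ be the positive or negative part of $f-b$. Integrating the cut bound over the level sets of $h^2$, and using the degree bound, gives
\[
\sum_{v\in U}d_vh_v^2\lesssim\sum_{\mathcal E(U)}|h_u^2-h_v^2|
\lesssim\Big\{\sum_{\mathcal E(U)}(f_u-f_v)^2\Big\}^{1/2}\Big\{\sum_{v\in U}d_vh_v^2\Big\}^{1/2}.
\]
This proves (a).

(b) Apply (a) to $U\cap\mathcal C$, and let $b$ attain the minimum. Each $v\in U$ has at least $c_0d_v/2$ neighbours in this set. By \eqref{eq:I},
\[
I_v(f_v-b)^2\lesssim e^{-|\theta_v^*|}\sum_{u\sim v,\ u\in U\cap\mathcal C}\{(f_v-f_u)^2+(f_u-b)^2\}.
\]
For $u\in\mathcal C$ we have $e^{-|\theta_v^*|}\lesssim\mu'(\eta_{vu})$. The sum over $v$ is therefore at most $CQ_U(f)+C\sum_{u\in U\cap\mathcal C}d_u(f_u-b)^2\lesssim Q_U(f)$.

(c) Starting from $V\setminus S$, delete one at a time any node that violates stability. The set $P$ of deleted nodes always satisfies $\ed(S\cup P)\ge c_0\vol(P)/2$, by Lemma \ref{le:design}(a). Suppose that $\vol(P)$ exceeds $\vol(S)$ at some step. At the first such step, $\vol(S\cup P)\le2\vol(S)+N/d\le c_1N$. Lemma \ref{le:design}(b) then gives $\ed(S\cup P)\le c_0\vol(P)/4$, a contradiction.
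\end{proof}

The likelihood has little curvature at nodes with few wins or few losses. The next lemma limits the interaction between such nodes. Define
\[
w_v=\max\{1,\min(W_v,L_v)\},\qquad\gamma_v=d_v/w_v,\qquad g_v=\max\{\gamma_v,e^{|\theta_v^*|}\}.
\]

\begin{lemma}\label{le:heavy}
For every $\epsilon\in(0,1)$ there is a constant $G$ such that, w.h.p., every non-extreme node $v$ satisfies
\begin{equation}\label{eq:heavy}
\sum_{u\sim v,\ g_u>G}\min\{1,g_u/\gamma_v\}\le\epsilon w_v .
\end{equation}
Consequently, for every set $Z$ of neighbours of such a node,
\begin{equation}\label{eq:heavy2}
\sum_{u\in Z}\min\{1,g_u/\gamma_v\}\le(\epsilon+G|Z|/d_v)\,w_v .
\end{equation}
\end{lemma}

\begin{proof}
Fix $v$. For $u\in O_v$, let $g_u'$ be $g_u$ computed without the response on $\{u,v\}$. Then $g_u\le g_u'\le2g_u$. The variables $g_u'$ are independent of each other and of the data involving $v$. By \eqref{eq:chern} and \eqref{eq:I}, $\PP(w_u\le I_u/2)\le2e^{-I_u/8}$, so all moments of $I_u/w_u$ are bounded. Since $g_u\lesssim e^{|\theta_u^*|}(1+I_u/w_u)$, Condition \ref{c:tail} gives
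\begin{equation}\label{eq:gmom}
p\sum_{u\in O_v}\EE(g_u')^j\le C_jd_v\qquad(j\ge1).
\end{equation}
For an integer $1\le k\le n$, put
\[
\gamma=d_v/k,\qquad\psi_u=\min\{1,g_u'/\gamma\}\,1\{g_u'>G\},\qquad Y=\sum_{u\sim v}\psi_u .
\]
By symmetry, it suffices to show that $\PP(L_v=k,\,Y\ge\epsilon k)$, summed over $v$ and $k$, tends to zero. By \eqref{eq:gmom}, $\EE Y\le C_2k/G$. We take a large constant $\gamma_0$ first, and then a large $G$.

\emph{Case I: $\gamma\le\gamma_0$.} Here $k\ge d/\gamma_0$. By \eqref{eq:chern} and \eqref{eq:regime}, $\PP(Y\ge\epsilon k)\le\{eC_2/(\epsilon G)\}^{\epsilon k}\le n^{-3}$ for large $G$. These terms sum to at most $1/n$.

\emph{Case II: $\gamma>\gamma_0$.} Let
\[
\lambda=(2/\epsilon)\log\gamma,\qquad h_u=\EE e^{\lambda\psi_u}-1,\qquad b_u=1-(1-\gamma^{-1})\mu(\eta_{uv}).
\]
Markov's inequality for $\gamma^{-L_v}e^{\lambda Y}$, together with $b_u\le1-p+pb_u$, gives
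\begin{equation}\label{eq:joint}
\PP(L_v=k,\,Y\ge\epsilon k)\le\gamma^{-k}\prod_{u\in O_v}\{1-p+pb_u(1+h_u)\}
\le\gamma^{-k}\,\EE(\gamma^{-L_v})\,e^{p\sum_uh_u}.
\end{equation}
We have $e^{\lambda\psi_u}-1\le2\lambda\psi_u+e^\lambda1\{g_u'>\gamma/\lambda\}$. Using \eqref{eq:gmom} with $j=2+2/\epsilon$, we obtain for large $\gamma_0$ and $G$
\[
p\sum_uh_u\le2\lambda C_2k/G+C_jk\lambda^j/\gamma\le\tfrac14k\log\gamma+k .
\]
Next, $p\mu(y)/\{1-p\mu(y)\}\le pe^y$. If $\theta_v^*\ge-M$, it follows that
\[
\EE\gamma^{-L_v}\le\PP(L_v=0)\exp\Big(\frac p\gamma\sum_{u\in O_v}e^{\eta_{uv}}\Big)\le q_v\exp(K_1e^Mk).
\]
If $\theta_v^*<-M$, then $L_v$ stochastically dominates $L_{v'}$ for every $v'\in\mathcal C$ on the same side. So the last bound holds for every $v$ if $q_v$ is replaced by
\[
\bar q_v=q_v+\min\{q_{v'}:v'\in\mathcal C\setminus O_v\},\qquad\text{where}\qquad\sum_v\bar q_v\le3\sum_vq_v\lesssim1 .
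\]
For large $\gamma_0$, the right side of \eqref{eq:joint} is now at most
\[
\bar q_v\gamma^{-k/2}\le\bar q_v(k/d)^{1/2}\gamma_0^{-(k-1)/2}.
\]
The sum over $v$ and $k$ is $O(d^{-1/2})$. This proves \eqref{eq:heavy}. A neighbour with $g_u\le G$ contributes at most $Gw_v/d_v$, which gives \eqref{eq:heavy2}.
\end{proof}

From now on, put
\[
B=3\log\log n,\qquad\delta=B^3/\sqrt d=o\big(\sqrt{\log n/d}\,\big).
\]
In particular, $\delta\to0$. A statement holds \emph{w.h.p.\ on $\mathcal A$} if the probability that $\mathcal A$ occurs and the statement fails tends to zero.

\begin{lemma}\label{le:z}
The following hold w.h.p.\ on $\mathcal A$.
\begin{enumerate}
\item[(a)] For all $v$, $e^{|\tilde\theta_v|}\asymp\gamma_v$ and $\sum_{u\sim v}\mu'(\tilde\theta_v-\theta_u^*)\gtrsim w_v$.
\item[(b)] $\|z\|_\infty\le2\log\log n+C$. If $\kappa=O(1)$, then $\|z\|_\infty\le\log\log n+C$.
\item[(c)] $|\ave(z)|\le\delta$ and $\min\{1,\|z\|_\infty\}\gtrsim\sqrt{\log n/d}$.
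\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:oracle}, \eqref{eq:mu} and Lemma \ref{le:design}(a),
\[
w_v\ge\sum_{u\sim v}\mu'(\tilde\theta_v-\theta_u^*)\gtrsim d_ve^{-|\tilde\theta_v|}.
\]
It remains to show $e^{|\tilde\theta_v|}\lesssim\gamma_v$, and we may assume $e^{|\tilde\theta_v|}\ge\gamma_v$. Lemma \ref{le:heavy} with $\epsilon=1/2$ gives
\[
w_v\le\sum_{u\sim v}\min\{1,g_ue^{-|\tilde\theta_v|}\}\le w_v/2+CGd_ve^{-|\tilde\theta_v|},
\]
which is the required bound.

(b) By \eqref{eq:subg}, w.h.p.\ $|z_v|\le1$ for all $v$ with $I_v\ge C\log n$. Consider the other nodes, and by symmetry let $\theta_v^*\ge0$. By \eqref{eq:chern} and \eqref{eq:I}, w.h.p.\ all of them have $L_v\lesssim\log n$. Both $I_v$ and $w_v$ then lie between $c$ and $C\log n$, so (a) and \eqref{eq:I} give
\[
\big||\tilde\theta_v|-\theta_v^*\big|\le|\log(I_v/w_v)|+C\le\log\log n+C .
\]
This suffices if $\tilde\theta_v\ge0$ or if $\kappa=O(1)$. If $\tilde\theta_v<0$, then $L_v=\sum_{u\sim v}\mu(\theta_u^*-\tilde\theta_v)\gtrsim d_v$, so $d_v\lesssim\log n$. In that case $\theta_v^*$ and $|\tilde\theta_v|$ are each at most $\log d_v+C\le\log\log n+C$.

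(c) By (b), \eqref{eq:subg}, \eqref{eq:I} and Condition \ref{c:tail},
\[
|\ave(z)|\le\frac Bn\sum_v\min\{|z_v|,1\}=O_p(B/\sqrt d).
\]
At least $2n/5$ nodes have $I_v\asymp d$. Take $s=c\sqrt{\log n/d}\le1$ with $c$ small. Lemma \ref{le:tail} gives $\PP(|z_v|\ge s)\ge n^{-1/2}$ for these nodes, and \eqref{eq:lower} applies.
\end{proof}

\subsection{The existence of the MLE}\label{sec:exist}

Let $\bar x$ minimise $F(x)=\ell(\theta^*+x)$ over the box $\|x\|_\infty\le B$. The argument has three steps. First, we show that $\bar x$ is accurate, up to a shift, at almost all neighbours of every node. Second, we compare $\bar x$ with $z$ through the likelihood equations. Third, we deduce that $\bar x$ is an unconstrained minimiser.

The first step uses the leave-one-out idea of \citet{cfmw} and \citet{cgz}, which \citet{peng} brought to this model. We apply it on a pruned set, so we need curvature only on that set.

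\begin{lemma}\label{le:local}
There is a deterministic sequence $\rho_n\to0$ such that, w.h.p., for some $\bar b\in\mathbb R$, the sets
\[
Z_v=\{u\sim v:|\bar x_u-\bar b|>5\delta\}
\]
satisfy $|Z_v|\le\rho_nd_v$ for all $v$.
\end{lemma}

\begin{proof}
Let $F^{(v)}$ be $F$ without the terms involving $v$. Let $x^{(v)}$ minimise it over $[-B,B]^{V\setminus\{v\}}$, chosen as a function of the data not involving $v$. Let $b^{(v)}$ and $\bar b$ be the means of $x^{(v)}$ and $\bar x$ with weights $I_u$.

\emph{Global error.} Put $\xi=-\nabla F(0)$ and $\xi^{(v)}=-\nabla F^{(v)}(0)$. The entries of each vector sum to zero, $|\xi_u^{(v)}-\xi_u|\le1$, and $\EE\xi_u^2=I_u$. By Markov's inequality and \eqref{eq:regime}, w.h.p.\ $\sum_u(\xi_u^2+1)/I_u\le Bn$. Suppose that this event and $\mathcal A_0$ hold. Since $F^{(v)}(x^{(v)})\le F^{(v)}(0)$, inequality \eqref{eq:breg} gives
\[
\frac{Q_{V\setminus\{v\}}(x^{(v)})}{2+2B}\le\sum_{u\ne v}\xi_u^{(v)}(x_u^{(v)}-b^{(v)}).
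\]
Lemma \ref{le:poinc}(b) and the Cauchy--Schwarz inequality yield $\sum_{u\ne v}I_u(x_u^{(v)}-b^{(v)})^2\lesssim B^3n$ for every $v$. Define
\[
S^{(v)}=\{v\}\cup\{u:e^{|\theta_u^*|}>B\}\cup\{u\ne v:|x_u^{(v)}-b^{(v)}|>\delta\}.
\]
We have $d_u\lesssim BI_u$ when $e^{|\theta_u^*|}\le B$. Hence
\[
\vol(S^{(v)})\lesssim N/d+N/B+B^4n/\delta^2\lesssim N/B .
\]
In the same way, $\bar S=\{u:|\bar x_u-\bar b|>\delta\}$ has volume $O(N/B)$. Let $U^{(v)}$ be the largest stable subset of $V\setminus S^{(v)}$. By Lemma \ref{le:poinc}(c),
\begin{equation}\label{eq:prune}
\vol(V\setminus U^{(v)})\le CN/B .
\end{equation}

\emph{Independence.} The set $U^{(v)}$ is always defined and depends only on the data not involving $v$. Condition on these data alone. If \eqref{eq:prune} holds, the number of neighbours of $v$ outside $U^{(v)}$ is binomial with mean at most $Cd_v/B$. By \eqref{eq:chern}, it exceeds $d_v/\sqrt{\log B}$ with probability at most $\exp(-\frac12d\sqrt{\log B})\le n^{-2}$. So w.h.p.\ every $v$ has at most $d_v/\sqrt{\log B}$ neighbours outside $U^{(v)}$.

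\emph{Stability.} Fix $v$ and let $f=\bar x_{-v}-x^{(v)}$, where $\bar x_{-v}$ omits the $v$th entry. Compare $\bar x$ with the point of the box whose entries are $\bar x_v$ and $x^{(v)}$. Each term of $\ell$ is $1$-Lipschitz in $\theta_v-\theta_u$, so
\[
F^{(v)}(\bar x_{-v})-F^{(v)}(x^{(v)})\le\sum_{u\sim v}|f_u|\lesssim Bd_v .
\]
Optimality over the box gives $f^\top\nabla F^{(v)}(x^{(v)})\ge0$. On $U^{(v)}$ we have $|\theta_u^*+x_u^{(v)}-b^{(v)}|\le\log B+\delta$. Thus each edge inside $U^{(v)}$ has curvature at least $c/B^2$ at $x^{(v)}$. Apply \eqref{eq:breg} to these edges, with $|s|\le4B$, and convexity to the others. This gives
\[
\sum_{\{u,u'\}\in\mathcal E(U^{(v)})}(f_u-f_{u'})^2\lesssim B^4d_v .
\]
By Lemma \ref{le:poinc}(a), there is $b'$ such that $S'=\{u\in U^{(v)}:|f_u-b'|>\delta\}$ satisfies
\[
\vol(S')\lesssim B^4d_v/\delta^2=d_vd/B^2\le N/B^2,\qquad|S'|\lesssim d_v/B^2 .
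\]
For $u\in U^{(v)}\setminus S'$ we have $|\bar x_u-b^{(v)}-b'|\le2\delta$. By the volume bounds, some such $u$ lies outside $\bar S$, so $|\bar b-b^{(v)}-b'|\le3\delta$. Therefore $|\bar x_u-\bar b|\le5\delta$ on all of $U^{(v)}\setminus S'$. The lemma follows with $\rho_n=(\log B)^{-1/2}+CB^{-2}$.
\end{proof}

Put $x=\bar x-\bar b\mathbf 1$ and $\vartheta=\theta^*+x$. The next proof sums the likelihood equations over a level set of the error, as in \citet{simons} and \citet{han20}. Here the error is measured from the oracle, and a single level suffices.

\begin{lemma}\label{le:compare}
Fix $\epsilon\in(0,1]$ and $b\in\{-\infty,1\}$. The following hold w.h.p.\ on $\mathcal A$.
\begin{enumerate}
\item[(a)] If $\partial_v\ell(\vartheta)\le0$ whenever $x_v>b$, then $x_v\le\max\{z_v,b\}+\epsilon$ for all $v$.
\item[(b)] If $\partial_v\ell(\vartheta)\ge0$ whenever $x_v<-b$, then $x_v\ge\min\{z_v,-b\}-\epsilon$ for all $v$.
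\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry it is enough to prove (a). Apply Lemma \ref{le:heavy} with a small $\epsilon'$, and let $G$ be the resulting constant. The constants $c,C$ below do not depend on $\epsilon'$.

Let $S=\{v:x_v>\max\{z_v,b\}+\epsilon\}$, and define
\[
T_{vu}=\mu(\vartheta_u-\vartheta_v)-\mu(\theta_u^*-\tilde\theta_v-\epsilon/2).
\]
For $v\in S$, the hypothesis and \eqref{eq:grad} give $\sum_{u\sim v}\mu(\vartheta_u-\vartheta_v)\ge L_v=\sum_{u\sim v}\mu(\theta_u^*-\tilde\theta_v)$. By \eqref{eq:mu} and Lemma \ref{le:z}(a),
\begin{equation}\label{eq:gain}
\sum_{u\sim v}T_{vu}\ge c\epsilon w_v\qquad(v\in S).
\end{equation}
We bound the terms on the left in three groups, using $\vartheta_v>\tilde\theta_v+\epsilon$.

If $u\notin Z_v$, then $T_{vu}\le0$ as soon as $5\delta\le\epsilon/2$. Since always $T_{vu}\le1$, \eqref{eq:gain} implies $c\epsilon w_v\le\rho_nd_v$. Hence, for large $n$, every $v\in S$ has $\gamma_v>G$.

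If $u\in Z_v\setminus S$, then $\vartheta_u\le\max\{\tilde\theta_u,\theta_u^*+1\}+1$, so $e^{\vartheta_u}\lesssim g_u$. When $\tilde\theta_v\ge0$, use $T_{vu}\le\mu(\vartheta_u-\tilde\theta_v)$. When $\tilde\theta_v<0$, use $T_{vu}\le\mu(\tilde\theta_v+\epsilon/2-\theta_u^*)$. In both cases Lemma \ref{le:z}(a) gives $T_{vu}\le C\min\{1,g_u/\gamma_v\}$. By \eqref{eq:heavy2}, these terms sum to at most $C(\epsilon'+G\rho_n)w_v$.

Finally, an edge inside $S$ contributes at most $\mu(\vartheta_u-\vartheta_v)+\mu(\vartheta_v-\vartheta_u)=1$ to the sum of \eqref{eq:gain} over $S$. Assign it to an endpoint $v$ with the smaller value of $\gamma$. The other endpoint has $g_u\ge\gamma_v>G$, so it contributes one to the left side of \eqref{eq:heavy}. Therefore $\ed(S)\le\epsilon'\sum_{v\in S}w_v$.

Summing \eqref{eq:gain} over $S$ now gives
\[
c\epsilon\sum_{v\in S}w_v\le\{\epsilon'+C(\epsilon'+G\rho_n)\}\sum_{v\in S}w_v .
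\]
For small $\epsilon'$ and large $n$, this forces $S=\emptyset$.
\end{proof}

\begin{lemma}\label{le:exist}
For every fixed $\epsilon\in(0,1]$, w.h.p.\ on $\mathcal A$ the MLE exists, $\vartheta$ minimises $\ell$, and $\|x-z\|_\infty\le\epsilon$.
\end{lemma}

\begin{proof}
Optimality over the box gives $\partial_v\ell(\vartheta)\le0$ if $\bar x_v>-B$, and $\partial_v\ell(\vartheta)\ge0$ if $\bar x_v<B$. The number $\bar b$ is a weighted mean of $\bar x$, so $|\bar b|\le B$. Hence both hypotheses of Lemma \ref{le:compare} hold with $b=1$. With Lemma \ref{le:z}(b), this gives $\|x\|_\infty\le\|z\|_\infty+2<B$.

The entries of $\bar x$ therefore do not take both of the values $B$ and $-B$. So the derivatives $\partial_v\ell(\vartheta)$ are all nonpositive or all nonnegative. They sum to zero, so they all vanish and $\vartheta$ minimises $\ell$. The design graph is connected, so the minimiser is unique up to a shift. Now apply Lemma \ref{le:compare} with $b=-\infty$.
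\end{proof}

\subsection{Proof of Theorem \ref{th:oracle}}

Let $\Pi=\prod_v(1-q_v)$. Independence within each side gives $\PP(\mathcal A)\le\sqrt\Pi$, so the theorem is immediate if $\Pi\to0$. By passing to subsequences, we may assume Condition \ref{c:exist}.

\subsubsection{Proof of \eqref{eq:exist}}

The first equality follows from Lemma \ref{le:exist}. For the second, we may assume that either $p\ge c$ or $p\to0$.

Let $p\ge c$. Since $e^{|\theta_v^*|}\le(K_2n)^{1/2}$, the nodes on the smaller side have $I_v\gtrsim\sqrt n$. By \eqref{eq:q}, their probabilities $q_v$ sum to $o(1)$. Independence on the other side gives $\PP(\mathcal A)=\Pi+o(1)$.

Let $p\to0$, and let $S$ be a set of fixed size $k$. For $v\in S$, let $q_v'$ be the probability that $v$ is extreme after the pairs inside $S$ are deleted. These events are independent of each other and of the deleted pairs. An extreme node stays extreme after deletion, and deletion changes nothing if $\ed(S)=0$. Hence $(1-p)^kq_v'\le q_v\le q_v'$, and
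\[
(1-p)^{k^2}\prod_{v\in S}q_v'\le\PP(\text{all nodes of $S$ are extreme})\le\prod_{v\in S}q_v' .
\]
So the $k$th inclusion--exclusion sum for $\PP(\mathcal A)$ is $1+o(1)$ times the corresponding sum for $\Pi$. The latter is at most $(\sum_vq_v)^k/k!\le C^k/k!$. Bonferroni's inequalities give $\PP(\mathcal A)=\Pi+o(1)$. \qed

\subsubsection{Proof of \eqref{eq:equiv}}

All statements here hold w.h.p.\ on $\mathcal A$. We have $\hat x=x-\ave(x)\mathbf 1$. By Lemma \ref{le:z}(c), $\|\hat x-z\|_\infty\le2\|x-z\|_\infty+\delta$ and $\delta=o(\min\{1,\|z\|_\infty\})$. It therefore suffices to prove \eqref{eq:equiv} with $x$ in place of $\hat x$. Lemma \ref{le:exist} does so when $\|z\|_\infty\ge1$.

Suppose $\|z\|_\infty<1$, so that $\|x\|_\infty\le2$. Subtract \eqref{eq:oracle} from the likelihood equation of $v$. By the mean value theorem and \eqref{eq:mu},
\[
\sum_{u\sim v}\omega_{vu}(x_v-z_v-x_u)=0,\qquad\omega_{vu}\asymp\mu'(\tilde\theta_v-\theta_u^*).
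\]
Lemma \ref{le:z}(a) gives $\sum_{u\sim v}\omega_{vu}\gtrsim w_v$ and $\omega_{vu}\lesssim\min\{1,g_u/\gamma_v\}$. Split the sum according to whether $u\in Z_v$, and use \eqref{eq:heavy2} with an arbitrary $\epsilon'$. This yields
\[
\|x-z\|_\infty\le5\delta+C(\epsilon'+G\rho_n)\big(\|z\|_\infty+\|x-z\|_\infty\big),
\]
where $C$ does not depend on $\epsilon'$. Taking $\epsilon'$ small completes the proof. \qed

\subsection{Proof of Theorem \ref{th:cons}}

We first record a lower bound that is also used for Theorem \ref{th:exact}.

\begin{lemma}\label{le:low}
Fix $\epsilon\in(0,1)$. Let $0<m\le\Delta$ be finite and put $s=(1-\epsilon)m$. Suppose that $m=O(1)$ or $\kappa=O(1)$, and that $\min\{1,s^2\}e^{-s}\min_vI_v\to\infty$. Then $\|z\|_\infty\ge s$ w.h.p.
\end{lemma}

\begin{proof}
By Lemma \ref{le:tail}(a), $\min\{1,s\}\sigma_v(\pm s)\to\infty$ uniformly in $v$, and
\[
J_v(\pm m)-J_v(\pm s)=\int_s^my\,\sigma_v^2(\pm y)\,dy\gtrsim s\min\{1,s\}\,\sigma_v^2(\pm s).
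\]
So $J_v(\pm m)-J_v(\pm s)-s\sigma_v(\pm s)\to\infty$ uniformly in $v$. By Lemma \ref{le:tail}(c), $\sum_v\PP(|z_v|\ge s)/\Psi(m)\to\infty$. Since $\Psi(m)\ge1$, \eqref{eq:lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
By Lemma \ref{le:tail}(a), (iii) gives $\Psi(s)\to0$ for each $s>0$, and hence (ii).

Suppose (ii) holds. Then \eqref{eq:Delta} gives $\sum_ve^{-C\Delta^2I_v}\le1/2$, so $\sum_ve^{-yC\Delta^2I_v}\le2^{-y}$ for every $y\ge1$. This implies (iii). Together with \eqref{eq:subg}, it also gives $\|z\|_\infty=O_p(\Delta)$, and in particular $\PP(\mathcal A)\to1$. Theorem \ref{th:oracle} yields (i) and the stated rate.

Suppose (i) holds. By Theorem \ref{th:oracle}, $\max_vq_v\to0$ and $\|z\|_\infty=o_p(1)$. By \eqref{eq:q}, $\min_vI_v\to\infty$. If $\Delta\ge m$ along a subsequence for a fixed $m>0$, Lemma \ref{le:low} gives a contradiction. So (ii) holds.
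\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}

The probability of existence stays away from zero. Hence statements that hold w.h.p.\ on $\mathcal A$ also hold w.h.p.\ conditionally on existence.

\subsubsection{Proof of \eqref{eq:sup}}

By Theorem \ref{th:oracle}, it suffices to prove the claim for $\|z\|_\infty$. Fix $\epsilon\in(0,1)$.

First let $\Delta=O(1)$ and $\Delta^2\min_vI_v\to\infty$. By Lemma \ref{le:tail}(a),
\[
J_v(\pm(1+\epsilon)\Delta)-J_v(\pm\Delta)\gtrsim\Delta^2I_v\to\infty
\]
uniformly in $v$. Thus $\PP\{\|z\|_\infty\ge(1+\epsilon)\Delta\}\le\Psi((1+\epsilon)\Delta)\to0$. Lemma \ref{le:low} with $m=\Delta$ gives the lower bound. This proves the last assertion of the theorem.

Now let $\kappa=O(1)$, so that $I_v\asymp d_v$. If $\Delta=O(1)$, then \eqref{eq:Delta} gives $ne^{-C\Delta^2d}\le1$. So $\Delta^2\min_vI_v\gtrsim\log n$, and the previous paragraph applies.

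By passing to subsequences, it remains to treat $\Delta\to\infty$. Let $m=\min\{\Delta,\log\log n\}$. Since $de^{-(1-\epsilon)m}\gtrsim(\log n)^\epsilon$, Lemma \ref{le:low} gives the lower bound. If $(1+\epsilon)\Delta>\log\log n$, Lemma \ref{le:z}(b) gives $\|z\|_\infty\le(1+\epsilon)m+C$ w.h.p.\ on $\mathcal A$. Otherwise $m=\Delta$, and
\[
J_v(\pm(1+\epsilon)\Delta)-J_v(\pm\Delta)\gtrsim de^{-\Delta}\gtrsim(\log n)^{\epsilon/(1+\epsilon)} .
\]
So again $\Psi((1+\epsilon)\Delta)\to0$. \qed

\subsubsection{Proof of \eqref{eq:two}}

Let $H=\nabla^2\ell(\theta^*)$ and $\xi=-\nabla\ell(\theta^*)$. Put $\zeta_v=\xi_v/I_v$ and $f=\hat x-\zeta$. Write $Q=Q_V$, so that $Q(f)=f^\top Hf\asymp\sum_{\mathcal E}(f_u-f_v)^2$. A Taylor expansion of the likelihood equations gives
\[
\xi_v=(H\hat x)_v+\sum_{u\sim v}R_{vu},\qquad R_{vu}=-R_{uv},\qquad|R_{vu}|\le(\hat x_v-\hat x_u)^2 .
\]
Hence $Q(f)=f^\top(\xi-H\zeta)-\sum_{\mathcal E}R_{vu}(f_v-f_u)$. The entries of $\xi-H\zeta$ sum to zero. Lemma \ref{le:poinc}(b) and the Cauchy--Schwarz inequality therefore give
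\begin{equation}\label{eq:Qf}
Q(f)\lesssim\sum_v\frac{(\xi-H\zeta)_v^2}{d_v}+\sum_{\mathcal E}(\hat x_u-\hat x_v)^4 .
\end{equation}

For the first sum, note that
\[
(\xi-H\zeta)_v=(I_v-H_{vv})\zeta_v+\sum_{u\sim v}\mu'(\eta_{vu})\zeta_u .
\]
Given a design in $\mathcal A_0$, the variables $\zeta_u$ on one side are independent and centred, with variances $O(1/d_u)$. So the conditional second moment of this entry is $O\{(I_v-H_{vv})^2/d_v+d_v/d\}$. Since $\EE(I_v-H_{vv})^2\le d_v$, the first sum in \eqref{eq:Qf} is $O_p(n/d)$.

For the second sum, let $\epsilon_n=\|\hat x-z\|_\infty=o_p(1)$. On each edge, either $|\hat x_u-\hat x_v|\le4\epsilon_n$ or $|\hat x_u-\hat x_v|\le2|z_u-z_v|$. By Lemma \ref{le:z}(b) and \eqref{eq:subg},
\[
\sum_{\mathcal E}(\hat x_u-\hat x_v)^4\lesssim\epsilon_n^2Q(\hat x)+B^4\sum_vd_v\min\{|z_v|,1\}^4=\epsilon_n^2Q(\hat x)+O_p(B^4n/d).
\]
Also $Q(\hat x)\le2Q(f)+2Q(\zeta)$ and $Q(\zeta)\lesssim\sum_vd_v\zeta_v^2=O_p(n)$. Thus \eqref{eq:Qf} gives $Q(f)=o_p(n)$. By Lemma \ref{le:poinc}(b),
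\[
\|\hat x-\zeta+\ave(\zeta)\mathbf 1\|_2^2=\min_b\|f-b\mathbf 1\|_2^2\lesssim Q(f)/d=o_p(n/d).
\]
Finally, $\EE\|\zeta\|_2^2=\sum_vI_v^{-1}\asymp n/d$ and $\EE\zeta_v^4\lesssim d^{-2}$. Independence within each side gives $\mathrm{Var}(\|\zeta\|_2^2)\lesssim n/d^2$ and $n\,\EE\{\ave(\zeta)^2\}\lesssim1/d$. Chebyshev's inequality now proves \eqref{eq:two}. \qed

\subsection{Proof of Corollary \ref{cor:normal}}

Uniform order statistics from a sample of size $r$ satisfy $\max_k|\log(rU_{(k)}/k)|=O_p(1)$, by their representation through sums of exponential variables. By Mills' ratio, the $k$th largest $|\alpha_i^*|$ is therefore $\tau_1\sqrt{2\log(r/k)}+o_p(1)$, uniformly in $k\le\sqrt r$. The same holds for the items. Passing to almost surely convergent subsequences, we may treat the parameters as fixed, with $o(1)$ in place of $o_p(1)$. By the law of large numbers, we may also assume Condition \ref{c:tail} and
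\[
\frac1r\sum_ie^{\pm\alpha_i^*}\to e^{\tau_1^2/2},\qquad\frac1t\sum_je^{\pm\beta_j^*}\to e^{\tau_2^2/2}.
\]

Call the $\lfloor\sqrt r\rfloor$ individuals and the $\lfloor\sqrt t\rfloor$ items with the largest $|\theta_v^*|$ \emph{outer}, and the other nodes \emph{inner}. We have $|\mu'(y)-e^{-y}|\le2e^{-2y}$ for all $y$. For bounded $s$, we also have $0\le1-p_{vu}(s)/p\le D_{vu}(s)\lesssim e^{-\eta_{vu}}$. So an outer individual with $\theta_v^*>0$ satisfies, uniformly for bounded $s$,
\[
\sigma_v^2(s)=\{1+o(1)\}\,tp\,e^{\tau_2^2/2-\theta_v^*-s}.
\]
Note that $I_v=\sigma_v^2(0)$. Put $\phi(s)=\int_0^sye^{-y}dy=1-(1+s)e^{-s}$. By symmetry, Lemma \ref{le:tail}(a) and \eqref{eq:q}, all outer nodes satisfy
\begin{equation}\label{eq:outer}
J_v(s)=\{1+o(1)\}I_v\,\phi(s\,\mathrm{sign}\,\theta_v^*),\qquad q_v\ge e^{-\{1+o(1)\}I_v}.
\end{equation}

Let $b=\sqrt{2\log r}$. For the outer individual of rank $k$,
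\[
\frac{p_1}pI_v=\{1+o(1)\}\frac b{e\tau_1}\exp\big\{\tau_1\big(b-\sqrt{b^2-2\log k}\,\big)\big\}.
\]
This tends to infinity. It is at least $\{1+o(1)\}\log k$, because $b-\sqrt{b^2-2\log k}\ge(\log k)/b$ and $e^{y-1}\ge y$. For $k\le k_0=\lceil e^{b/\tau_1}\rceil$, it is at most $\{1+o(1)\}\log k_0$. For inner individuals, \eqref{eq:I} gives $(p_1/p)I_v\gtrsim\exp\{\tau_1b(1-2^{-1/2})\}$, which grows faster than $\log r$. The items behave in the same way. With $\varrho=p_*/p$, we conclude that $\varrho\min_vI_v\to\infty$ and, for each fixed $\epsilon\in(0,1)$,
\begin{equation}\label{eq:sums}
\sum_{\rm outer}e^{-(1+\epsilon)\varrho I_v}\to0,\qquad
\sum_{\rm outer}e^{-(1-\epsilon)\varrho I_v}\to\infty,\qquad
\sum_{\rm inner}e^{-\epsilon\varrho I_v}\to0 .
\end{equation}

If $\liminf\varrho>1$, then \eqref{eq:outer} and \eqref{eq:sums} give $\sum_vq_v\to\infty$. If $\limsup\varrho<1$, then \eqref{eq:q} and \eqref{eq:sums} give $\sum_vq_v\to0$. Theorem \ref{th:oracle} proves both claims on existence.

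In the second case, $\phi(\Delta_*)=\varrho$, $\Delta_*=O(1)$ and $\Delta_*^2\asymp\varrho$. The ratios $\phi((1\pm\epsilon)\Delta_*)/\varrho$ stay away from one, and $\phi(-s)\ge\phi(s)$ for $s\ge0$. For inner nodes, $J_v(\pm s)\gtrsim\varrho I_v$ when $s\asymp\Delta_*$. So \eqref{eq:outer} and \eqref{eq:sums} give $\Psi((1+\epsilon)\Delta_*)\to0$ and $\Psi((1-\epsilon)\Delta_*)\to\infty$. Hence $\Delta/\Delta_*\to1$ and $\Delta^2\min_vI_v\to\infty$. The last assertion of Theorem \ref{th:exact} completes the proof. \qed

\end{document}
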